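\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Dd}{\mathrm{D}}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\Ls}{\mathbf{Ls}}
\newcommand{\w}{\mathrm{weak}^{\star}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\begin{frontmatter}
\title{Sampling in BV-Type Spaces: A Short Proof by Polynomial Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Samples of a function of bounded variation (BV) are not $\w$-continuous
measurements. Guillemet and Unser showed that regularized problems with such
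data nevertheless have solutions, and that the extreme points of the
$\w$-closure of the solution set are sparse splines.

In this paper, we give a short and self-contained proof of their theorem. With
$Q$ measurements, a dimension count places the knots of an extreme point among
the roots of a polynomial of degree at most $Q$. This one argument replaces an
abstract representer theorem, the Krein--Milman theorem, and Milman's converse.
It also covers limits of solution sets and higher-order spaces. Finally, we
determine exactly when the solution set of a pure sampling problem is not
closed, which corrects the last clause of the original statement.
\end{abstract}

\begin{keyword}
variational inverse problems, extreme points, bounded variation, splines,
annihilating polynomials.
\end{keyword}
\end{frontmatter}

\section{Introduction}
Functions of bounded variation (BV) are the standard model for signals with
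jumps \cite{AFP}. When such a signal is reconstructed from finitely many
measurements under a total-variation penalty, the extreme solutions are splines
with few knots \cite{FJ,UFW}. The usual route to this conclusion starts from a
$\w$-compact solution set, which is available when the measurements are
$\w$-continuous.

The one-sided samples $f\mapsto f(t^{\pm})$ lack this continuity, since a jump
can slide onto $t$. A $\w$-limit of solutions may therefore fail to be a
solution. The main theorem of Guillemet and Unser \cite[Theorem~3]{GU} states
that solutions still exist and that the closure of the solution set has the
usual sparse extreme points. The latter is the delicate part, because these
points need not minimize the loss. Our observation is that a perturbation of the
solutions by polynomial factors survives the passage to the limit.

\subsection{Contributions}
Let $Q$ be the total number of measurements. We identify a BV function with a
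measure $\rho$ that records its derivative and its initial value.
\begin{itemize}
\item[(i)] \textbf{One Argument for All Extreme Points.}
If $\rho$ is a limit of solutions, then so are $(1\pm p)\rho$ for some nonzero
polynomial $p$ of degree at most $Q$. Extremality forces $p\rho=0$
(Proposition~\ref{prop:key}). The proof is finite-dimensional and uses neither
continuity of the measurements nor convexity of the loss.

\item[(ii)] \textbf{Proof of the Main Theorem.}
We deduce \cite[Theorem~3]{GU}, restated as Theorem~\ref{th:main}, with no other
input than textbook facts about measures. As printed, that theorem admits
counterexamples in two respects: the allowed size of a gap parameter, and a
strict inclusion in degenerate cases. We exhibit both and prove the corrected
statement.

\item[(iii)] \textbf{Overlapping Supports and Higher Orders.}
The same proposition yields \cite[Theorems~4 and~5]{GU} without Choquet theory.
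It also yields \cite[Theorem~7]{GU}, which is stated there without proof.
\end{itemize}

\subsection{Related Work}
\begin{itemize}
\item \textbf{The Original Proof.}
The only earlier proof known to us is that of \cite{GU}. It forbids knots in
small gaps around the samples, solves the restricted problem by the direct
method, and compares the two problems by moving mass out of the gaps. We keep
these ideas, which make up our Steps~1 and~2. For the extreme points, \cite{GU}
applies the representer theorem of \cite{Boyer} to each restricted problem,
rewrites the closure as a closed convex hull by the Krein--Milman theorem,
invokes Milman's converse, and uses that limits of sparse splines are sparse. For
overlapping supports, it needs a second argument, based on Choquet's theorem and
on limits of probability measures over a set of splines.
Proposition~\ref{prop:key} replaces both arguments.

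\item \textbf{Representer Theorems.}
Sparse extreme solutions go back to Fisher and Jerome \cite{FJ}, with modern
versions in \cite{Boyer,BC,FW,UFW}. The result of \cite{Boyer}, which rests on
theorems of Dubins and Klee, needs no continuity. It describes the solution set
itself, however, and not its closure. We use none of these results.

\item \textbf{Multiplicative Perturbations.}
It is classical to test the extremality of a measure $\rho$ against
$(1\pm g)\rho$ with $g$ bounded \cite{Douglas}. For finitely many moment
constraints \cite{HKW,Winkler}, one can find a step function $g$ by a dimension
count, as in \cite[Theorem~1]{Pinelis}. We borrow this idea and take polynomials
instead, because multiplication by a polynomial is $\w$-continuous. The
description of knots as roots of a polynomial is familiar from Prony's method and
annihilating filters \cite{VMB}.
\end{itemize}

\section{Mathematical Background}
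\subsection{Measures and Weak$^\star$ Limits}
For a compact set $S\subset\R$, let $\M(S)=\C(S)^\star$ be the space of finite
signed Borel measures on $S$, with the total-variation norm $\norm{\cdot}$. Its
closed balls are $\w$-compact and $\w$-metrizable
\cite[Theorems~3.15 and~3.16]{Rudin}, and its norm is $\w$-lower-semicontinuous.
If $Y\subseteq S$ is compact, then $\M(Y)$, with its own $\w$-topology, is a
$\w$-closed subspace of $\M(S)$.

For a family $(A_\epsilon)$ of subsets of $\M(S)$, the Kuratowski limit superior
$\Ls(A_\epsilon)$ consists of the $\w$-limits of sequences
$\rho_\ell\in A_{\epsilon_\ell}$ with $\epsilon_\ell\downarrow0$. If the sets lie
in a common ball for small $\epsilon$, then metrizability gives
\begin{equation}\label{eq:Ls}
\Ls(A_\epsilon)=\bigcap_{\eta>0}\overline{\bigcup_{\epsilon<\eta}A_\epsilon},
\end{equation}
where a bar always denotes the $\w$-closure. In particular, the closure of a
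bounded set is the limit superior of a constant family.

A point of a set is \emph{extreme} if it is not the midpoint of a nondegenerate
segment contained in the set. This is the usual notion for convex sets. For other
sets, it includes every point that is not a proper convex combination of two
distinct members.

\subsection{The Native Space as a Space of Measures}\label{sec:native}
Let $\K=[K^-,K^+]$ with $K^-<K^+$, and let $u$ be the unit step. For a compact set
$\X\subseteq\K$, the native space $\M_\Dd(\X)$ of \cite{GU} consists of the
functions
\begin{equation}\label{eq:f}
f=c+u\ast\mu,\quad c\in\R,\ \mu\in\M(\X),\qquad\text{with}\quad
\norm{f}_{\M_\Dd}=|c|+\norm{\mu}.
\end{equation}
Its $\w$-topology is defined by the distributions $\nu=-v'+a\phi$, where
$v\in\C_0(\R)$, $a\in\R$, and $\phi$ is a fixed test function of integral $1$.
They act by $\langle\nu,f\rangle=\int v\dd\mu+a\int f\phi$.

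We store the constant $c$ at the isolated point $s=K^--1$. That is, we set
$\hat\X=\X\cup\{s\}$ and identify $f$ isometrically with
$\rho=c\delta_s+\mu\in\M(\hat\X)$. By Fubini's theorem,
\begin{equation}\label{eq:nu}
\langle\nu,f\rangle=ac+\int_\K w\dd\mu,\qquad
w(x)=v(x)+a\int_x^\infty\phi,\qquad w'=-\nu .
\end{equation}
The pair $(a,w|_\K)$ ranges over all of $\R\times\C(\K)=\C(\hat\K)$, so the two
$\w$-topologies agree. For $t\in\K$ and $\omega\in[0,1]$, a sample becomes
\begin{equation}\label{eq:sample}
\omega f(t^+)+(1-\omega)f(t^-)=\int_{\hat\K}h_t\dd\rho,\qquad
h_t=\mathbf{1}_{]-\infty,t[}+\omega\mathbf{1}_{\{t\}}.
\end{equation}
We call a measure \emph{$Q$-sparse} if it is carried by at most $Q$ points. For
$\rho\in\M(\hat\X)$, this means precisely that $f$ is a spline of the form
\begin{equation}\label{eq:spline}
f=c+\sum_{k=1}^{L}c_k\,u(\cdot-x_k),\qquad \norm{c}_0+L\le Q,\quad x_k\in\X,
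\end{equation}
where $\norm{c}_0$ equals $0$ if $c=0$ and $1$ otherwise.

\section{Polynomial Multipliers}
Let $S\subset\R$ be an infinite compact set and let $\lambda>0$. Take any linear
map $\Hh:\M(S)\to\R^Q$ and any function $F:\R^Q\to\R\cup\{\infty\}$, and set
\begin{equation}\label{eq:J}
\J(\rho)=F(\Hh\rho)+\lambda\norm{\rho}.
\end{equation}
For a compact set $Y\subseteq S$, let $\W(Y)$ be the set of minimizers of $\J$
over $\M(Y)$ at which $\J$ is finite.

\begin{Proposition}\label{prop:key}
For all compact subsets $Y$ and $(Y_\epsilon)$ of $S$, the extreme points of
$\W(Y)$ and of $\Ls(\W(Y_\epsilon))$ are $Q$-sparse.
\end{Proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:key}}]
Let $\rho$ belong to either set. We find a nonzero polynomial $p$ of degree at
most $Q$ such that $(1+\theta p)\rho$ belongs to the same set for all
$\theta\in[-1,1]$. If $\rho$ is extreme, it follows that $p\rho=0$. Hence $\rho$
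is carried by the roots of $p$, of which there are at most $Q$.

\medskip\noindent\textbf{Minimizers.}
Let $\rho\in\W(Y)$. The polynomials of degree at most $Q$ form a space of
dimension $Q+1$, so one of them satisfies $\Hh(p\rho)=0$ and $\max_S|p|=1$. For
$|\theta|\le1$, we have $1+\theta p\ge0$ on $S$, and thus
\begin{equation}
\J\big((1+\theta p)\rho\big)=\J(\rho)+\theta\lambda\int_S p\dd|\rho|.
\end{equation}
This affine function of $\theta$ is minimal at $0$, so it is constant. Therefore,
$(1+\theta p)\rho\in\W(Y)$.

\medskip\noindent\textbf{Limits of Minimizers.}
Let $\rho$ be the $\w$-limit of $\rho_\ell\in\W(Y_{\epsilon_\ell})$, and let
$p_\ell$ be the polynomial just found for $\rho_\ell$. The $p_\ell$ lie on the
unit sphere of a finite-dimensional space. Along a subsequence, their
coefficients thus converge to those of a polynomial $p\ne0$. Since
$x^j\rho_\ell\to x^j\rho$ in the $\w$-sense for $j=0,\dots,Q$, the minimizers
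$(1+\theta p_\ell)\rho_\ell\in\W(Y_{\epsilon_\ell})$ converge to
$(1+\theta p)\rho$, which therefore belongs to $\Ls(\W(Y_\epsilon))$.
\end{proof}

\section{Resolution of the Optimization Problems}
\subsection{Definitions and Assumptions}
Let $Q=M+\tilde M$ with $M\ge1$. The vector $\Hh f\in\R^Q$ lists the samples
\eqref{eq:sample} at $t_1,\dots,t_M$, followed by the measurements
$\langle\nu_1,f\rangle,\dots,\langle\nu_{\tilde M},f\rangle$. Given data
$\mathbf y\in\R^Q$, we set
$\J(f)=E(\mathbf y,\Hh f)+\lambda\norm{f}_{\M_\Dd}$ and
\begin{equation}
\J^\star(\X)=\inf_{f\in\M_\Dd(\X)}\J(f),\qquad
\V(\X)=\operatorname*{argmin}_{f\in\M_\Dd(\X)}\J(f).
\end{equation}
As is implicit in \cite{GU}, we take $\lambda>0$ and $\J^\star(\K)<\infty$. The
$2M$ open intervals $]t_m-\epsilon,t_m[$ and $]t_m,t_m+\epsilon[$ are called
\emph{gaps}, and $\K_\epsilon$ is what remains of $\K$ once they are removed. We
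number the assumptions as in \cite{GU}.
\begin{itemize}
\item[]\emph{Assumption 1.} One has $K^-\le t_1<\dots<t_M\le K^+$.
\item[]\emph{Assumption 2.} The weight $\omega$ lies in $[0,1]$.
\item[]\emph{Assumption 3.} The function $E(\mathbf y,\cdot):\R^Q\to[0,\infty]$ is
strictly convex, lower-semicontinuous, and coercive, with a nonempty open domain.
\item[]\emph{Assumption 4.} Each $\nu_j$ is $\w$-continuous, hence of the form
\eqref{eq:nu}.
\item[]\emph{Assumption 5.} The norm is the one in \eqref{eq:f}, which is that of
the fundamental system of \cite{GU}.
\item[]\emph{Assumption 6.} The gaps are pairwise disjoint and do not contain
$K^-$ or $K^+$.
\item[]\emph{Assumption 7.} No $\operatorname{supp}(\nu_j)$ meets an interval
$[t_m-\epsilon,t_m+\epsilon]$.
\end{itemize}
Assumptions~6 and~7 persist when $\epsilon$ decreases, and unions over $\epsilon$
run over the admissible values. By \eqref{eq:nu} and \eqref{eq:sample},
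\begin{equation}\label{eq:h}
\Hh\rho=\int_{\hat\K}\mathbf h\dd\rho,
\end{equation}
where $\mathbf h:\hat\K\to\R^Q$ is bounded, and continuous except at the $t_m$.
The loss is of the form \eqref{eq:J} with $S=\hat\K$, and $\V(\X)=\W(\hat\X)$
whenever $\J^\star(\X)<\infty$.

\paragraph{On Assumption 6}
In \cite{GU}, this assumption is printed as
$t_{m-1}<t_m-\epsilon<t_m+\epsilon<t_{m+1}$, which lets neighboring gaps overlap.
Our version is what the projection of \cite{GU} needs in order to map into
$\M_\Dd(\K_\epsilon)$, and the theorem is false with overlaps. Indeed, take
$\K=[-1,2]$, $(t_1,t_2)=(0,1)$, $\omega=\frac12$, $\tilde M=0$, and
$\J(\rho)=z_1^2+(1-z_2)^2+\norm{\rho}$ with $\mathbf z=\Hh\rho$. Since
$\norm{\rho}\ge|z_2|$, the minimizers are the measures with
$\mathbf z=(0,\frac12)$ and $\norm{\rho}=\frac12$, such as
$\frac12\delta_{1/2}$. None is carried by $\hat\K_{3/4}$, because
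$|h_{t_2}-h_{t_1}|\le\frac12$ on that set.

\subsection{Special Case}\label{sec:special}
We now state the main theorem. Its proof is in \ref{app:special}.

\begin{Theorem}[{cf.\ \cite[Theorem~3]{GU}}]\label{th:main}
Let Assumptions 1 to 7 hold.
\begin{itemize}
\item[1.] The set $\V(\K_\epsilon)$ is nonempty, convex, and $\w$-compact, and its
extreme points are splines \eqref{eq:spline} with knots in $\K_\epsilon$.
\item[2.] One has $\J^\star(\K_\epsilon)=\J^\star(\K)$ and
\begin{equation}
\bigcup_{\epsilon>0}\V(\K_\epsilon)\subseteq\V(\K)\subseteq
\overline{\V(\K)}=\overline{\bigcup_{\epsilon>0}\V(\K_\epsilon)}.
\end{equation}
\item[3.] The extreme points of $\overline{\V(\K)}$, and those of $\V(\K)$, are
splines \eqref{eq:spline} with knots in $\K$.
\item[4.] If $\tilde M=0$, then all solutions share one sample vector
$\mathbf z$. The inclusion $\V(\K)\subseteq\overline{\V(\K)}$ is strict if and
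only if neither of the following holds:
\begin{itemize}
\item[(a)] $\mathbf z=\mathbf 0$;
\item[(b)] $z_1=\dots=z_M$ and, in addition, $\omega=1$ or $t_1=K^-$.
\end{itemize}
\end{itemize}
\end{Theorem}

Since a nonempty $\w$-compact convex set has an extreme point, Items~1 and~2 show
that $\V(\K)$ contains a spline.

In \cite{GU}, the strict inclusion is asserted whenever $\tilde M=0$. Some
exception is needed: the quadratic loss with $\mathbf y=\mathbf 0$ gives
$\V(\K)=\{0\}$. Item~4 establishes the assertion in every case in which it is
true, and does so for all $\omega$, whereas the argument in \cite{GU} is written
for $\omega=0$.

\subsection{General Case}\label{sec:general}
Without Assumption~7, the set $\V(\K)$ can be empty \cite[Section~5.3]{GU}, and
$\Ls(\V(\K_\epsilon))$ serves as a substitute. Proposition~\ref{prop:key} applies
to it directly. The proof of Theorem~\ref{th:general} is in \ref{app:general}.

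\begin{Theorem}[{cf.\ \cite[Theorems~4 and~5]{GU}}]\label{th:general}
Let Assumptions 1 to 6 hold. Then, $\J^\star(\K_\epsilon)\to\J^\star(\K)$ as
$\epsilon\downarrow0$. Item~1 of Theorem~\ref{th:main} holds whenever
$\J^\star(\K_\epsilon)<\infty$, and so for all small $\epsilon$. The set
$\Ls(\V(\K_\epsilon))$ is nonempty and $\w$-compact, and its extreme points are
splines \eqref{eq:spline} with knots in $\K$.
\end{Theorem}

In particular, every element of $\Ls(\V(\K_\epsilon))$ is the $\w$-limit of a
minimizing sequence made of solutions of restricted problems. The bound in
\cite[Theorems~4 and~5]{GU} is printed as $M$. We read it as the total number
$M+\tilde M$ of measurements, in line with \cite[Theorems~3 and~7]{GU}.

\section{Higher-Order BV Spaces}
The space $\M_N(\X)$ consists of the functions
\begin{equation}\label{eq:fN}
f=\sum_{n=1}^Nc_n\frac{(\cdot-K^-)^{n-1}}{(n-1)!}+g_N\ast\mu,\qquad
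g_N=\frac{(\cdot)_+^{N-1}}{(N-1)!},\quad\mu\in\M(\X),
\end{equation}
with the norm $\sum_n|c_n|+\norm{\mu}$. Its $\w$-topology is defined by the
functionals $f\mapsto\int v\dd\mu+\sum_na_n\int f\phi_n$, where $v\in\C_0(\R)$,
$a_n\in\R$, and the test functions $\phi_1,\dots,\phi_N$ are biorthogonal to a
basis of the polynomials of degree less than $N$. The samples are now those of
$f^{(N-1)}$. The splines \eqref{eq:spline} are replaced by the functions
\eqref{eq:fN} in which $\mu$ is carried by $L$ points, with
$\norm{\mathbf c}_0+L\le Q$. Here, $\norm{\mathbf c}_0$ counts the nonzero
coefficients in the shifted basis of \eqref{eq:fN}, which are the ones that the
norm penalizes.

\begin{Theorem}[{cf.\ \cite[Theorem~7]{GU}}]\label{th:N}
With these replacements, Theorem~\ref{th:general} holds in $\M_N(\K)$. If
$\tilde M=0$, then so does Theorem~\ref{th:main}, and
$\Ls(\V(\K_\epsilon))=\overline{\V(\K)}$.
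\end{Theorem}

The proof is in \ref{app:general}.

\appendix
\section{Proofs}
\subsection{Proof of the Main Theorem}\label{app:special}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
\hfill\\
\textbf{Step 1.} We solve the restricted problem. Each $t_m$ is isolated in
$\hat\K_\epsilon$, so the restriction of $\mathbf h$ to $\hat\K_\epsilon$ is
continuous. On $\M(\hat\K_\epsilon)$, the loss is thus convex and
$\w$-lower-semicontinuous. As $\J\ge\lambda\norm{\cdot}$, its sublevel sets are
convex and $\w$-compact. If $\J^\star(\K_\epsilon)<\infty$, then
$\V(\K_\epsilon)$ is the intersection of the nonempty sublevel sets, which are
nested. It is therefore nonempty, convex, and $\w$-compact.

\medskip\noindent
\textbf{Step 2.} We compare the two problems. Let $\pi_\epsilon$ fix
$\hat\K_\epsilon$ and send each gap in $\K$ to its outer endpoint
$t_m\pm\epsilon$, which lies in $\K_\epsilon$ by Assumption~6. The image
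$\rho_\epsilon\in\M(\hat\K_\epsilon)$ of $\rho\in\M(\hat\K)$ under $\pi_\epsilon$
satisfies
\begin{equation}\label{eq:push}
\norm{\rho_\epsilon}\le\norm{\rho},\qquad
\norm{\rho_\epsilon-\rho}\le2|\rho|(\K\setminus\K_\epsilon)
\xrightarrow[\epsilon\downarrow0]{}0,
\end{equation}
because the gaps decrease to the empty set. Moreover,
$\mathbf h\circ\pi_\epsilon=\mathbf h$. For the samples, this holds because a gap
and its outer endpoint form an interval that contains no $t_m$. For $\nu_j$, it
holds because the kernel $w$ in \eqref{eq:nu} has zero derivative near
$[t_m-\epsilon,t_m+\epsilon]$, by Assumption~7. Hence
$\Hh\rho_\epsilon=\Hh\rho$ and $\J(\rho_\epsilon)\le\J(\rho)$.

It follows that $\J^\star(\K_\epsilon)=\J^\star(\K)<\infty$, that
$\V(\K_\epsilon)\subseteq\V(\K)$, and that every $\rho\in\V(\K)$ is the limit,
even in norm, of $\rho_\epsilon\in\V(\K_\epsilon)$. This is Item~2.

\medskip\noindent
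\textbf{Step 3.} We identify the extreme points. Proposition~\ref{prop:key}
applies to $\V(\K_\epsilon)$ and to $\V(\K)$. Since $\V(\K)$ is bounded, its
closure is the limit superior of a constant family, so the proposition applies to
$\overline{\V(\K)}$ as well. This completes Items~1 and~3.

\medskip\noindent
\textbf{Step 4.} We prove Item~4. By strict convexity, all solutions have the same
samples $\mathbf z$, so $\V(\K)$ consists of the measures of least norm with
$\Hh\rho=\mathbf z$. Set $d_1=z_1$, $b_1=h_{t_1}$ and, for $m\ge2$,
$d_m=z_m-z_{m-1}$, $b_m=h_{t_m}-h_{t_{m-1}}$. The constraint becomes
\begin{equation}\label{eq:diff}
\int b_m\dd\rho=d_m\quad(1\le m\le M),\qquad\text{where}\quad
b_m\ge0,\quad\sum_mb_m\le1 .
\end{equation}
It implies that $\norm{\rho}\ge\sum_m|d_m|$. The sets
$I_m=\{x\in\hat\K:b_m(x)=1\}$ are nonempty, since $s\in I_1$ and
$]t_{m-1},t_m[\,\subseteq I_m$ for $m\ge2$. As $b_k=0$ on $I_m$ for $k\neq m$,
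every measure $\sum_md_m\delta_{x_m}$ with $x_m\in I_m$ satisfies
\eqref{eq:diff} and attains the bound. It is thus a solution.

Suppose that $d_m\ne0$ and that $I_m$ is not closed. Let $x_m$ tend to some
$x\notin I_m$ while the other knots stay fixed. The limit $\rho$ satisfies
$\int b_m\dd\rho=d_mb_m(x)\ne d_m$, so $\V(\K)$ is not closed. For $m\ge2$, the
set $I_m$ is never closed, because $b_m(t_{m-1})=1-\omega$ and $b_m(t_m)=\omega$
cannot both equal $1$. The set $I_1$ is closed if and only if $\omega=1$ or
$t_1=K^-$. The inclusion is therefore strict outside cases (a) and (b).

In case (a), $\V(\K)=\{0\}$. In case (b), a solution satisfies
$\int b_1\dd\rho=d_1$ and $\norm{\rho}=|d_1|$. Thus, $\V(\K)$ is $d_1$ times the
set of probability measures on the compact set $I_1$, and is $\w$-closed.
\end{proof}

\subsection{Proofs of the Extensions}\label{app:general}

\begin{proof}[\textbf{Proof of Theorem \ref{th:general}}]
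Neither Step~1 nor \eqref{eq:push} uses Assumption~7. Let $\J(\rho)<\infty$. The
kernel $\mathbf h$ is bounded, and the convex function $E(\mathbf y,\cdot)$ is
continuous on its open domain. Hence \eqref{eq:push} gives
$\J(\rho_\epsilon)\to\J(\rho)$. Since
$\J^\star(\K)\le\J^\star(\K_\epsilon)\le\J(\rho_\epsilon)$ and $\rho$ is
arbitrary, $\J^\star(\K_\epsilon)\to\J^\star(\K)$. For small $\epsilon$, the sets
$\V(\K_\epsilon)$ are thus nonempty by Step~1, and lie in a common ball. By
\eqref{eq:Ls}, their limit superior is a nested intersection of nonempty
$\w$-compact sets, so it is nonempty and $\w$-compact.
Proposition~\ref{prop:key} gives both statements on extreme points.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:N}}]
Adjoin the $N$ points $s_n=K^--n$ to $\K$ to form $\hat\K$, and identify $f$
isometrically with $\rho=\sum_nc_n\delta_{s_n}+\mu$. The functions
$x\mapsto\int\phi_n(t)g_N(t-x)\dd t$ are continuous, so each functional that
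defines the $\w$-topology is the integral of an element of $\C(\hat\K)$ against
$\rho$. Every element arises in this way: by biorthogonality, the $a_n$ prescribe
its values at the $s_n$, and $v$ then prescribes its values on $\K$.

Since $f^{(N-1)}=c_N+u\ast\mu$, the sample at $t$ has the kernel $h_t$ on
$\K\cup\{s_N\}$ and $0$ at the other $s_n$. Hence \eqref{eq:h} holds, and the
proof of Theorem~\ref{th:general} is unchanged. If $\tilde M=0$, then
$\mathbf h\circ\pi_\epsilon=\mathbf h$, and Steps~1 to~4 apply with $s_N$ in place
of $s$. In that case, the sets $\V(\K_\epsilon)=\V(\K)\cap\M(\hat\K_\epsilon)$
grow as $\epsilon$ decreases, so \eqref{eq:Ls} and Item~2 give
$\Ls(\V(\K_\epsilon))=\overline{\V(\K)}$.
\end{proof}

\end{document}
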